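\documentclass[preprint]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{propo}[lemma]{Proposition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Hess}{\operatorname{Hess}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Hgen}{\mathcal{H}^{\mathrm{gen}}}
\newcommand{\Hdis}{\mathcal{H}^{\mathrm{dis}}}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Consistency of Brenier GAN}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Brenier GAN is a generative adversarial network whose generator is the gradient of a strongly convex neural network. Drygala, Gottschalk, Kruse, Martin and M\"utze showed that, for suitable architectures, its Jensen--Shannon error in the large sample limit is almost surely at most the training error plus $2\epsilon$. We give a short proof of this theorem, including the existence of the architectures. Written as an integral over the source cube, the Jensen--Shannon divergence is a continuous function of the generator by bounded convergence. The generator error is then controlled by the Weierstrass approximation theorem, and the discriminator error by a finite subcover. No splines, quantitative approximation theory or tube volumes are needed. A short additional argument extends the theorem to every target density on the cube.
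\end{abstract}

\begin{keyword}
Generative adversarial networks $\bullet$ Brenier potential $\bullet$ Jensen--Shannon divergence $\bullet$ consistency.
\end{keyword}

\end{frontmatter}

\section{Introduction}

A generative adversarial network (GAN)~\cite{goodfellow} learns a map, the generator, that should turn noise into samples of a target distribution. It is trained against a second network, the discriminator, which tries to tell generated samples from data. By Brenier's theorem~\cite{brenier}, an exact generator can be found among the gradients of convex functions. Drygala, Gottschalk, Kruse, Martin and M\"utze~\cite{drygala} built their \emph{Brenier GAN} on this fact. Its generators are gradients of strongly convex networks with the activation $\mathtt{ReCU}(t)=\max\{t,0\}^3$, and its discriminators are $\mathtt{ReLU}$ networks. Their main result~\cite[Theorem~1]{drygala} provides, for each $\epsilon>0$, hypothesis spaces for which the Jensen--Shannon divergence between the learned measure and the target is asymptotically at most the training error plus $2\epsilon$.

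Most of the work in~\cite{drygala} goes into the two model errors. For the generator, B-splines are emulated by $\mathtt{ReCU}$ networks as in~\cite{belomestny} to approximate the Brenier potential in a H\"older norm. The error is then transferred to densities and to the divergence by two estimates from~\cite{puchkin}. For the discriminator, the obstacle is that the optimal one jumps along the boundary of the range of the generator, and this boundary moves with the generator. The authors adapt Yarotsky's construction~\cite{yarotsky} outside a tube around the boundary. They bound the volume of the tube, uniformly in the generator, by Weyl's formula~\cite{weyl} and curvature estimates.

In this note both arguments are replaced by one observation. If $p^*$ is the target density and $\lambda$ is the uniform distribution on $[0,1]^d$, then
\[
d_{JS}(\mu^*,G_\#\lambda)=\log 2+\int_{[0,1]^d}h\bigl(p^*(G(z))\det\nabla G(z)\bigr)\,dz
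\]
for a fixed continuous function $h$. Neither the inverse of $G$ nor its range appears here, and bounded convergence shows that the divergence is continuous in $G$ for the $C^1$ norm. Consequently any $C^2$ approximation of the Brenier potential makes the generator error small. Moreover, a discriminator that is nearly optimal for one generator remains so for all nearby generators. By compactness, finitely many discriminators serve the whole generator class, and each of them is obtained by approximation almost everywhere. The jump set never has to be examined.

This proves the main theorem of~\cite{drygala} with the same constants and under weaker hypotheses (Theorem~\ref{theo:main}). No result of~\cite{drygala} is used. Beyond calculus and integration theory, the proof needs the theorems of Arzel\`a--Ascoli and Weierstrass, the portmanteau theorem and the strong law of large numbers. We also show that the regularity of the Brenier potential can be dropped from the hypotheses (Theorem~\ref{theo:general}).

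Several ingredients have precedents. The optimal discriminator is from~\cite{goodfellow}. The error decomposition and the clipping of discriminators follow~\cite{drygala}. Earlier consistency results assume that the optimal discriminators can be approximated in the supremum norm~\cite{biau}, or use a compact H\"older class that contains them~\cite{asatryan}. Computing a divergence on the source side is standard for normalizing flows~\cite{papamakarios}. Image measures are known to depend continuously in total variation on nondegenerate maps~\cite{aleksandrova}, and stability is combined with approximation of transport maps in~\cite{baptista}. Our covering argument is the one behind Dini's theorem. Xu et al.~\cite{xu} also work with qualitative universal approximation of discriminators, from which they derive Wasserstein control at the population level. Lemma~\ref{lem:uap} and the use of exponentials in such proofs are classical, see~\cite{pinkus}, and the weak convergence of empirical measures is due to Varadarajan~\cite{varadarajan}. For convergence in law, the universality of convex potentials without regularity assumptions is proved in~\cite{huang}. Our contribution is the reduction of both model errors to the continuity of the divergence.

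Section~\ref{sec:notation} fixes the setting. Section~\ref{sec:theory} contains the complete proof of the main theorem. Section~\ref{sec:general} treats arbitrary target densities, and Section~\ref{sec:conclusion} concludes.

\section{Notation and background}\label{sec:notation}

\subsection{General notation}

Let $Q=[0,1]^d$. The space $C^k(Q)$ consists of the functions whose partial derivatives up to order $k$ exist in $\inte(Q)$ and extend continuously to $Q$. Its norm is the largest supremum norm of these derivatives. The norm $\|\phi\|_{C^{2,1}}$ is the sum of $\|\phi\|_{C^2}$ and the largest Lipschitz constant of a second partial derivative of $\phi$. We write $\nabla G$ for the Jacobian matrix of a map $G$ and $G_\#\nu$ for the image of a measure $\nu$. Symmetric matrices are ordered as quadratic forms, and $0\log0=0$.

We use two textbook theorems in the following form.
\begin{itemize}
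\item \emph{Weierstrass theorem}~\cite[Chapter~II, \S4]{courant}. Polynomials are dense in $C^k(B)$ for every compact cube $B\subset\R^d$ and every $k\ge0$.
\item \emph{Portmanteau theorem}~\cite[Theorem~13.16]{klenke}. Let $\nu_n,\nu$ be probability measures on $\R^d$. If $\int f\,d\nu_n\to\int f\,d\nu$ for all bounded Lipschitz $f$, then the same holds for all bounded Borel $f$ that are continuous at $\nu$-almost every point.
\end{itemize}

\subsection{Generative framework}

The source measure $\lambda$ is Lebesgue measure on $Q$. The target $\mu^*$ is a probability measure on $Q$ with Lebesgue density $p^*$, which we extend by zero to $\R^d$. We observe i.i.d.\ samples $Y_1,Y_2,\ldots$ of $\mu^*$ and $Z_1,Z_2,\ldots$ of $\lambda$. The empirical measures of the first $n$ samples are denoted by $\hat\mu_n$ and $\hat\lambda_n$. For a probability measure $\nu$ with density $p$, the Jensen--Shannon divergence is
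\begin{equation}\label{eq:js}
d_{JS}(\mu^*,\nu)=\log2+\frac12\int_{\{p^*+p>0\}}\Bigl(p^*\log\frac{p^*}{p^*+p}+p\log\frac{p}{p^*+p}\Bigr)dx .
\end{equation}

\begin{assumption}[Target measure]\label{ass:target}
The restriction $p^*|_Q$ is continuous, and $\mu^*=(\nabla\phi^*)_\#\lambda$ for a potential $\phi^*\in C^2(Q)$ with $\frac1M\Id\le\Hess\phi^*\le M\Id$ on $Q$, where $M\in(1,\infty)$.
\end{assumption}

This is contained in~\cite[Assumptions~1 and~2]{drygala}, where in addition $p^*$ is positive and $C^{1,\alpha}$ on $Q$, and $\phi^*$ is $C^{3,\alpha}$.

All our generators lie in
\[
\cG=\{\nabla\phi:\ \phi\in C^2(Q),\ \Hess\phi(z)\text{ is positive definite for all }z\in Q\},
\]
which we equip with the metric of $C^1(Q,\R^d)$. For $\delta\in(0,\frac12)$ let $\cD_\delta$ be the set of functions $D\colon\R^d\to[0,1]$ that vanish outside $Q$ and whose restriction to $Q$ is continuous with values in $[\delta,1-\delta]$. It is complete for the supremum metric.

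\subsection{Loss functions}

For $G\in\cG$, a Borel function $D\colon\R^d\to[0,1]$ and probability measures $\mu,\nu$ on $Q$, put
\begin{equation}\label{eq:loss}
L(G,D;\mu,\nu)=\frac12\int\log D\,d\mu+\frac12\int\log(1-D)\,d(G_\#\nu)\in[-\infty,0].
\end{equation}
The GAN loss is $L(G,D)=L(G,D;\mu^*,\lambda)$, and the empirical loss is $\hat L_n(G,D)=L(G,D;\hat\mu_n,\hat\lambda_n)$. Both lie in $[\log\delta,0]$ when $D\in\cD_\delta$.

\section{Learning theory of Brenier GAN}\label{sec:theory}

\subsection{Continuity and error decomposition}

Every $G\in\cG$ is injective, because for $x\ne y$ in $Q$
\[
\langle G(x)-G(y),x-y\rangle=\int_0^1\bigl\langle\nabla G(y+t(x-y))(x-y),x-y\bigr\rangle\,dt>0 .
\]
By change of variables, $G_\#\lambda$ has a density $p$ with $p(G(z))=1/\det\nabla G(z)$ for $z\in\inte(Q)$. Set $D_G=p^*/(p^*+p)$ where $p^*>0$, and $D_G=0$ elsewhere. We abbreviate
\[
J(G)=d_{JS}(\mu^*,G_\#\lambda),\qquad h(r)=\tfrac12\bigl(r\log r-(1+r)\log(1+r)\bigr),\quad r\ge0 .
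\]

\begin{lemma}\label{lem:J}
For all $G\in\cG$ and all Borel functions $D\colon\R^d\to[0,1]$,
\begin{equation}\label{eq:pullback}
L(G,D)\le L(G,D_G)=J(G)-\log2=\int_Q h\bigl(p^*(G(z))\det\nabla G(z)\bigr)\,dz .
\end{equation}
If $p^*|_Q$ is continuous, then $J$ is continuous on $\cG$.
\end{lemma}

\begin{proof}
We have $2L(G,D)=\int(p^*\log D+p\log(1-D))\,dx$. For $a,b\ge0$ with $a+b>0$, the function $t\mapsto a\log t+b\log(1-t)$ on $[0,1]$ is maximal at $t=a/(a+b)$. This gives the inequality, and \eqref{eq:js} gives the first equality. The integrand in \eqref{eq:js} vanishes where $p=0$ and equals $2p\,h(p^*/p)$ where $p>0$. Hence $J(G)-\log2=\int h(p^*/p)\,d(G_\#\lambda)$, which is the second equality.

If $p^*|_Q$ is continuous, then $p^*$ is bounded on $\R^d$ and continuous off $\partial Q$. Let $G_n\to G$ in $\cG$. Since $G_\#\lambda$ has a density, $G(z)\notin\partial Q$ for almost every $z$. The uniformly bounded functions $p^*(G_n)\det\nabla G_n$ therefore converge almost everywhere to $p^*(G)\det\nabla G$. As $h$ is continuous on $[0,\infty)$, bounded convergence gives $J(G_n)\to J(G)$.
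\end{proof}

\begin{lemma}\label{lem:L}
Let $G_n\to G$ in $\cG$ and $D_n\to D$ in $\cD_\delta$. Let $\mu_n,\nu_n$ be probability measures on $Q$ with $\mu_n\to\mu^*$ and $\nu_n\to\lambda$ weakly. Then $L(G_n,D_n;\mu_n,\nu_n)\to L(G,D)$. In particular, $L$ is continuous on $\cG\times\cD_\delta$.
\end{lemma}

\begin{proof}
Replacing $D_n$ by $D$ changes the loss by at most $\|D_n-D\|_\infty/\delta$, so we may assume $D_n=D$. The first integral in \eqref{eq:loss} converges because $\log D$ is continuous on $Q$. For bounded Lipschitz $f$ we have $f\circ G_n\to f\circ G$ uniformly, and hence $\int f\,d((G_n)_\#\nu_n)\to\int f\,d(G_\#\lambda)$. The portmanteau theorem extends this to $f=\log(1-D)$, which is bounded and continuous off the $G_\#\lambda$-null set $\partial Q$.
\end{proof}

Given nonempty hypothesis spaces $\Hgen\subseteq\cG$ and $\Hdis\subseteq\cD_\delta$ and learned generators $\hat G_n\in\Hgen$, define the generator, discriminator, sample and training errors by
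\begin{align*}
\Delta_G&=\inf_G J(G), &
\Delta_D&=\sup_G\Bigl(L(G,D_G)-\sup_D L(G,D)\Bigr),\\
\Delta_S(n)&=\sup_{G,D}|\hat L_n(G,D)-L(G,D)|, &
\Delta_T(n)&=\sup_D\hat L_n(\hat G_n,D)-\inf_G\sup_D\hat L_n(G,D),
\end{align*}
where $G$ ranges over $\Hgen$ and $D$ over $\Hdis$.

\begin{propo}\label{prop:decomp}
For every $n$ we have $J(\hat G_n)\le\Delta_T(n)+2\Delta_S(n)+\Delta_D+\Delta_G$.
\end{propo}

\begin{proof}
For each $G\in\Hgen$, the definitions and \eqref{eq:pullback} give
\begin{align*}
J(\hat G_n)-\log2
&\le\Delta_D+\Delta_S(n)+\sup_D\hat L_n(\hat G_n,D)\\
&\le\Delta_D+\Delta_S(n)+\Delta_T(n)+\sup_D\hat L_n(G,D)\\
&\le\Delta_D+2\Delta_S(n)+\Delta_T(n)+J(G)-\log2 .\qedhere
\end{align*}
\end{proof}

\subsection{Classes of neural networks}

Let $\sigma_k(t)=\max\{t,0\}^k$, so that $\sigma_1$ is the ReLU and $\sigma_3$ is the ReCU. A network with architecture $(l_0,\ldots,l_m)$ is a composition of affine maps $\R^{l_{i-1}}\to\R^{l_i}$, with the activation applied componentwise between consecutive maps. ReCU networks have finite $C^{2,1}$ norm on $Q$, since $\sigma_3''$ is Lipschitz. Let $\cN_k$ be the linear span of the functions $x\mapsto\sigma_k(\langle a,x\rangle-s)$ with $a\in\R^d$ and $s\in\R$. Its elements are networks with one hidden layer.

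\begin{lemma}\label{lem:uap}
For $k\in\{1,3\}$, the space $\cN_k$ is dense in $C^{k-1}(Q)$.
\end{lemma}

\begin{proof}
Since $\int_0^\infty u^me^{-u}\,du=m!$, we have
\[
k!\,e^t=\int_\R\sigma_k^{(j)}(t-s)\,e^s\,ds,\qquad 0\le j\le k-1 .
\]
Truncate these integrals and replace them by Riemann sums with common nodes. The integrands are continuous, vanish for $s\ge t$ and decay exponentially as $s\to-\infty$, so the errors can be made uniformly small for $t$ in any compact interval. On such an interval, $e^t$ is thus a $C^{k-1}$ limit of linear combinations of the functions $\sigma_k(t-s)$.

Taking $t=\langle a,x\rangle$, we see that the closure of $\cN_k$ contains every $e^{\langle a,x\rangle}$, and hence every polynomial in $e^{x_1},\ldots,e^{x_d}$. These are dense in $C^{k-1}(Q)$ by the Weierstrass theorem in the coordinates $y_i=e^{x_i}\in[1,e]$.
\end{proof}

\subsection{The generator error $\Delta_G$}

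From now on $\epsilon>0$ is fixed.

\begin{propo}\label{prop:gen}
Under Assumption~\ref{ass:target} there is a ReCU network $\phi_\epsilon$ such that
\begin{equation}\label{eq:gen}
\tfrac1{2M}\Id\le\Hess\phi_\epsilon\le2M\Id\ \text{ on }Q\qquad\text{and}\qquad J(\nabla\phi_\epsilon)\le\epsilon .
\end{equation}
\end{propo}

\begin{proof}
By Lemma~\ref{lem:uap} there are $\phi_n\in\cN_3$ with $\phi_n\to\phi^*$ in $C^2(Q)$. They satisfy the Hessian bounds for large $n$, and $J(\nabla\phi_n)\to J(\nabla\phi^*)=0$ by Lemma~\ref{lem:J}.
\end{proof}

\begin{assumption}[Generators]\label{ass:gen}
Let $\phi_\epsilon$ be any ReCU network satisfying \eqref{eq:gen}, and let $\tilde M\ge2M$ and $\tilde H\ge\|\phi_\epsilon\|_{C^{2,1}}$. The space $\Hgen=\Hgen(\epsilon)$ consists of the gradients of all ReCU networks $\phi$ that have the architecture of $\phi_\epsilon$ and satisfy $\|\phi\|_{C^{2,1}}\le\tilde H$ and $\frac1{\tilde M}\Id\le\Hess\phi\le\tilde M\Id$ on $Q$.
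\end{assumption}

Then $\nabla\phi_\epsilon\in\Hgen$, so $\Delta_G\le\epsilon$. By the Arzel\`a--Ascoli theorem the admissible potentials are relatively compact in $C^2(Q)$, and the Hessian bounds pass to limits. Hence the closure $K$ of $\Hgen$ in $C^1(Q,\R^d)$ is a compact subset of $\cG$.

\subsection{The discriminator error $\Delta_D$}

\begin{propo}\label{prop:dis}
Under Assumptions~\ref{ass:target} and~\ref{ass:gen} there are $\delta\in(0,\frac12)$ and an architecture $\mathcal A^D$ with the following property. For each $G\in\Hgen$ there is $D(G)\in\cD_\delta$, equal on $Q$ to a ReLU network with architecture $\mathcal A^D$, such that
\begin{equation}\label{eq:dis}
L(G,D_G)-L(G,D(G))\le\epsilon .
\end{equation}
The functions $D(G)$ can be chosen from a finite set, and so with a common Lipschitz constant on $Q$.
\end{propo}

\begin{proof}
Choose $\delta\in(0,\frac12)$ with $\log(1-\delta)>-\epsilon$, and let
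\[
c(t)=\min\{\max\{t,\delta\},1-\delta\}=\delta+\sigma_1(t-\delta)-\sigma_1(t-1+\delta).
\]
For a function $u$, let $\bar u$ equal $c\circ u$ on $Q$ and zero elsewhere. If $u\in\cN_1$, then $\bar u\in\cD_\delta$, and by Lemmas~\ref{lem:J} and~\ref{lem:L} the set
\[
U_u=\{G\in\cG:\ J(G)-\log2-L(G,\bar u)<\epsilon\}
\]
is open in $\cG$.

These sets cover $\cG$. Indeed, fix $G\in\cG$. By Lemma~\ref{lem:uap}, $\cN_1$ is dense in $C(Q)$ and hence in $L^1(Q)$, so there are $u_n\in\cN_1$ with $u_n\to D_G$ almost everywhere on $Q$. Both $\mu^*$ and $G_\#\lambda$ have densities, so bounded convergence gives $L(G,\bar u_n)\to L(G,\overline{D_G})$. For $t\in[0,1]$ we have $c(t)\ge(1-\delta)t$ and $1-c(t)\ge(1-\delta)(1-t)$. Since $D_G$ vanishes outside $Q$, it follows that
\[
L(G,\overline{D_G})\ge L(G,D_G)+\log(1-\delta)>J(G)-\log2-\epsilon .
\]
Thus $G\in U_{u_n}$ for large $n$.

By compactness, finitely many sets $U_{v_1},\ldots,U_{v_N}$ with $v_i\in\cN_1$ cover $K$. For $G\in\Hgen$ put $D(G)=\bar v_i$, where $G\in U_{v_i}$. After adding neurons with zero weights, all $v_i$ have the same width $m$, and all $c\circ v_i$ are ReLU networks with architecture $\mathcal A^D=(d,m,2,1)$.
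\end{proof}

\begin{assumption}[Discriminators]\label{ass:dis}
Let $\delta$, $\mathcal A^D$ and $(D(G))_{G\in\Hgen}$ be any choice as in Proposition~\ref{prop:dis} satisfying \eqref{eq:dis}; the family need not be finite. The space $\Hdis=\Hdis(\epsilon)$ is a relatively compact subset of $\cD_\delta$ that contains every $D(G)$ and whose elements are, on $Q$, ReLU networks with architecture $\mathcal A^D$.
\end{assumption}

The finite set constructed above is one such space. For every such space, $\Delta_D\le\epsilon$.

\subsection{The sample error}

\begin{propo}\label{prop:sample}
Under Assumptions~\ref{ass:gen} and~\ref{ass:dis}, $\Delta_S(n)\to0$ almost surely.
\end{propo}

\begin{proof}
Apply the strong law of large numbers to a countable dense subset of $C(Q)$. This gives an event of probability one on which $\hat\mu_n\to\mu^*$ and $\hat\lambda_n\to\lambda$ weakly. Fix an outcome in this event. If $\Delta_S(n)\not\to0$, there are $\tau>0$, indices $n_j\to\infty$ and pairs $(G_j,D_j)\in\Hgen\times\Hdis$ with
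\[
|\hat L_{n_j}(G_j,D_j)-L(G_j,D_j)|\ge\tau .
\]
Along a subsequence, $(G_j,D_j)$ converges to some $(G,D)\in K\times\cD_\delta$. By Lemma~\ref{lem:L} both terms then tend to $L(G,D)$, a contradiction.
\end{proof}

\subsection{Consistency}

\begin{theorem}\label{theo:main}
Let Assumption~\ref{ass:target} hold and let $\epsilon>0$. Then there exist hypothesis spaces satisfying Assumptions~\ref{ass:gen} and~\ref{ass:dis}. For any such spaces and any random sequence $\hat G_n\in\Hgen(\epsilon)$, almost surely
\[
\limsup_{n\to\infty}d_{JS}\bigl(\mu^*,(\hat G_n)_\#\lambda\bigr)\le\limsup_{n\to\infty}\Delta_T(n)+2\epsilon .
\]
\end{theorem}

\begin{proof}
The spaces exist by Propositions~\ref{prop:gen} and~\ref{prop:dis}. Insert $\Delta_G\le\epsilon$ and $\Delta_D\le\epsilon$ into Proposition~\ref{prop:decomp} and apply Proposition~\ref{prop:sample}.
\end{proof}

\begin{remark}
The hypothesis spaces of~\cite{drygala} are defined from the networks supplied by Propositions~10 and~11 of that paper, with $\delta=D_{\min}(\epsilon)$. Propositions~\ref{prop:gen} and~\ref{prop:dis} reprove those two statements. Assumptions~\ref{ass:gen} and~\ref{ass:dis} admit all networks with the stated properties, whatever their depth and however they were constructed. Theorem~\ref{theo:main} therefore contains~\cite[Theorem~1]{drygala}.
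\end{remark}

\section{Removing the regularity of the Brenier potential}\label{sec:general}

In~\cite{drygala} the smoothness of $\phi^*$ and the constant $M$ are justified by Caffarelli's regularity theory. This section, which is not needed for Theorem~\ref{theo:main}, shows that consistency does not depend on that theory. The reason is that \eqref{eq:pullback} only requires information almost everywhere.

Let $p^*$ be any probability density on $Q$. By Brenier's theorem~\cite{brenier} there is a convex function $\phi^*\colon\R^d\to\R$ with $(\nabla\phi^*)_\#\lambda=\mu^*$. Its distributional Hessian is a matrix-valued Radon measure. The density $A$ of the absolutely continuous part agrees almost everywhere with the Aleksandrov Hessian~\cite[Sections~6.3 and~6.4]{evans}. McCann's Jacobian equation (\cite[Section~4]{mccann}, see also~\cite[Theorem~4.8]{villani}) states that
\begin{equation}\label{eq:MA}
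p^*(\nabla\phi^*(z))\det A(z)=1\qquad\text{for almost every }z\in Q .
\end{equation}

\begin{propo}\label{prop:general}
For every probability density $p^*$ on $Q$, the function $J$ is continuous on $\cG$ and $\inf_{\cG}J=0$.
\end{propo}

\begin{proof}
Suppose first that $p^*|_Q$ is continuous, so that $J$ is continuous by Lemma~\ref{lem:J}. Let $(\rho_t)_{t>0}$ be a standard mollifier and put $\phi_t=\rho_t*\phi^*+\frac t2\|\cdot\|^2$. Then $\Hess\phi_t\ge t\Id$, so $\nabla\phi_t|_Q\in\cG$. By the Lebesgue differentiation theorem for functions and measures, $\nabla\phi_t\to\nabla\phi^*$ and $\Hess\phi_t\to A$ almost everywhere as $t\to0$. Also $\nabla\phi^*(z)\in\inte(Q)$ for almost every $z\in Q$, because $\mu^*(\inte(Q))=1$. Hence \eqref{eq:MA} gives $p^*(\nabla\phi_t)\det\Hess\phi_t\to1$ almost everywhere on $Q$. Since $h\le0$, Fatou's lemma and \eqref{eq:pullback} yield
\[
\limsup_{t\to0}J(\nabla\phi_t)\le\log2+h(1)=0 .
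\]

Now let $p^*$ be arbitrary. Let $q$ be a continuous probability density on $Q$, extended by zero, and define $J_q$ like $J$ with $q$ in place of $p^*$. The function $g=-h$ has $g(0)=0$ and $g'(r)=\frac12\log(1+1/r)$. It is thus increasing and concave, which implies $|h(r)-h(s)|\le g(|r-s|)$. By \eqref{eq:pullback}, Jensen's inequality and change of variables, every $G\in\cG$ satisfies
\[
|J(G)-J_q(G)|\le g\Bigl(\int_Q|p^*-q|(G(z))\det\nabla G(z)\,dz\Bigr)\le g\bigl(\|p^*-q\|_{L^1}\bigr).
\]
Letting $q\to p^*$ in $L^1$ shows that $J$ is a uniform limit of continuous functions with infimum zero.
\end{proof}

\begin{theorem}\label{theo:general}
Let $p^*$ be any probability density on $Q$ and let $\epsilon>0$. There is $M\in(1,\infty)$, depending on $p^*$ and $\epsilon$, for which Propositions~\ref{prop:gen} and~\ref{prop:dis} and Theorem~\ref{theo:main} hold without Assumption~\ref{ass:target}.
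\end{theorem}

\begin{proof}
By Proposition~\ref{prop:general}, $J$ is continuous and there is $\nabla\phi\in\cG$ with $J(\nabla\phi)<\epsilon$. Choose $M>1$ with $\frac1M\Id\le\Hess\phi\le M\Id$ on $Q$. Approximating $\phi$ instead of $\phi^*$ in the proof of Proposition~\ref{prop:gen} gives \eqref{eq:gen}. The remaining proofs use Assumption~\ref{ass:target} only through the continuity of $J$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The consistency of Brenier GAN follows from the continuity of the divergence and of the loss on compact hypothesis spaces. The proof also shows that one hidden layer suffices for the potential, that finitely many discriminators with two hidden layers suffice, and that the target only needs to have a density.

Like the statement of~\cite[Theorem~1]{drygala}, our argument is qualitative. It bounds neither the widths of the networks nor the sample size. For such bounds, explicit constructions like those of~\cite{drygala,belomestny,puchkin} remain the natural starting point.

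\end{document}
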